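\documentclass{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{sproof}{\begin{proof}[Sketch of Proof]}{\end{proof}}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\St}{\tilde{\Sigma}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\Spair}{S^{\rm pair}}
\newcommand{\rhopair}{\rho^{\rm pair}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}

\title{Overweighting in HMLasso:\\ A Sharp Threshold at Exponent One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression with missing values is often carried out by projecting a pairwise covariance matrix onto the positive semidefinite cone and then running the Lasso. HMLasso weights this projection by the observed rates raised to a power $\alpha$, and $\alpha=1$ was argued to be optimal from an upper bound. In this paper, we prove lower bounds that reverse this comparison. Consider $n$ samples of $p\ge4$ bounded variables, missing completely at random with known pairwise observed rates of at least $\pi\le1/4$. The worst-case mean squared error of the projected matrix, truncated at one, has the exact order $\min\{1,1/(n\pi^{\max\{1,2\alpha\}})\}$. This is the minimax rate if and only if $\alpha\le1/2$. In fixed dimension, the only nondecreasing weight functions that always estimate each element at the rate of its own sample size are those comparable to the square root. Finally, for every $\alpha>1/2$, HMLasso is inconsistent under every tuning in a fixed four-variable Gaussian model where CoCoLasso is consistent. This model has a duplicated irrelevant variable and observed rates that decay with $n$. With limiting probability one half, the estimate of one correlation follows a truncated Cauchy law that does not depend on the true value.
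\end{abstract}

\section{Introduction}

The Lasso~\cite{Tibshirani} depends on the data only through their second moments. When values are missing, each moment can be estimated from the samples in which it is observed~\cite{Loh}. The resulting covariance matrix may have negative eigenvalues, so CoCoLasso~\cite{Datta} replaces it by a nearest positive semidefinite (PSD) matrix.

If missing rates are high and unequal, some elements of this matrix are far less reliable than others. Takada, Fujisawa and Nishikawa~\cite{Takada} therefore proposed HMLasso, which weights each element by its observed rate raised to a power $\alpha$. For $0\le\alpha\le1$, their bound on the mean squared error per element is of order $\log p/(n\pi_{\min}^2)$, where $\pi_{\min}$ is the smallest pairwise observed rate. By comparing their bounds and the ranges in which they hold, they concluded that $\alpha=1$ is superior to every other exponent.

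However, a comparison of upper bounds does not order the estimators. The rarest pair is observed about $n\pi_{\min}$ times, so one would hope for an error of order $1/(n\pi_{\min})$. This raises the question of whether the second factor of $\pi_{\min}$ comes from the proof or from the method.

In this paper, we show that it comes from the proof when $\alpha\le1/2$, and from the method when $\alpha=1$. The cause is a transfer of noise. A small error in well-observed elements can violate the PSD constraint, and steep weights then repair the violation by a large change in a rarely observed element. Our contributions are the following.
\begin{itemize}
\item For bounded designs with $p\ge4$ and known observed rates, we determine the worst-case rate of the weighted projection for every $\alpha$ (Theorem~\ref{thm:rate}). It is minimax exactly when $\alpha\le1/2$. For $\alpha>1/2$, the slower rate already occurs under independent missingness, in a range of dimensions (Theorem~\ref{thm:indep}).
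\item In the same setting, we show that square-root weights are, up to constants, the only nondecreasing weights that preserve the accuracy of every element in fixed dimension (Theorem~\ref{thm:sqrt}). We also find the exact price in dimension, $p^{4\alpha}$, of an exponent $\alpha\le1/2$ (Theorem~\ref{thm:dim}).
\item For every $\alpha>1/2$, we give a fixed collinear Gaussian model and a sequence of missing patterns for which HMLasso is inconsistent under every tuning, whereas CoCoLasso is consistent (Theorem~\ref{thm:cauchy}). We identify the limit law of the covariance estimate. This result also covers the empirical observed ratios used in practice.
\end{itemize}
Our examples are adversarial, so they do not contradict the experiments in~\cite{Takada}, where $\alpha=1$ performed best.

Section~2 reviews the method and describes our construction. Section~3 states the results, and the Appendix contains the complete proofs.

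\subsection*{Notations}
We write $\fro{\cdot}$, $\op{\cdot}$ and $\|\cdot\|_{\max}$ for the Frobenius, operator and max norms. The symbols $\odot$ and $\oslash$ denote element-wise product and division. For a number or symmetric matrix $G$, its negative part is $G_-\succeq0$. The standard basis vectors are $e_j$. The positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The letter $\pi$ always denotes a probability.

\section{Methods}

\subsection{Problem Formulation}
Let $X\in\mathbb R^{n\times p}$ be a design matrix, $y\in\mathbb R^n$ a response, and $S=X^\top X/n$. We observe $y$, a pattern $M\in\{0,1\}^{n\times p}$, and $Z=M\odot X$. The rows of $M$ are independent and identically distributed (i.i.d.), and independent of $(X,y)$. Put $R=M^\top M/n$ and $\Pi=(\pi_{jk})=\E[R]$, and let $\pi_{\min}=\min_{j,k}\pi_{jk}$. Two estimates of $S$ are
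\[
\Sh=\tfrac1nZ^\top Z\oslash\Pi
\qquad\text{and}\qquad
\Spair=\tfrac1nZ^\top Z\oslash R .
\]
We also put $\rhopair_j=(Z^\top y)_j/(nR_{jj})$. Given an input matrix $A$ and symmetric positive weights $W$, HMLasso computes
\begin{align}
\St&=\argmin_{\Sigma\succeq0}\fro{W\odot(\Sigma-A)}^2,\label{eq:proj}\\
\hat\beta&\in\argmin_\beta\ \tfrac12\beta^\top\St\beta-\beta^\top\rhopair+\lambda\|\beta\|_1.\label{eq:lasso}
\end{align}
The \emph{known-rate version} takes $A=\Sh$ and $W_{jk}=\pi_{jk}^\alpha$. It is the version analyzed in~\cite{Takada}. The \emph{empirical version} takes $A=\Spair$ and $W_{jk}=R_{jk}^\alpha$. CoCoLasso uses the non-weighted max norm in~\eqref{eq:proj}.

\subsection{Review of Existing Results}
The inputs $\Sh$ and $\Spair$ have been studied extensively. Element-wise bounds were given in~\cite{Kolar,ParkWangLim}. Minimax rates for structured covariance matrices were derived in~\cite{Lounici,Cai}, and squared-error bounds for $\Sh$ proportional to $1/(n\pi_{\min})$ in~\cite{Pavez}. Thus the benchmark $1/(n\pi_{\min})$ is not new. A more recent method restores positive definiteness by linear shrinkage instead of projection~\cite{ParkLee}.

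Element-wise weighted projections are classical in numerical analysis~\cite{Higham,Qi}. The closest statistical result to ours is Theorem~3 of~\cite{Takada}. When the largest observed rate and the sub-Gaussian parameter of the pattern are of constant order, it bounds $p^{-2}\fro{\St-S}^2$ by a multiple of $\log p/(n\pi_{\min}^{2\max\{1,\alpha\}})$. Appendix~A of that paper also gives a heuristic likelihood interpretation of $\alpha=1/2$. We are not aware of an earlier lower bound that distinguishes between the exponents.

The choice of projection metric has also been studied for linear inequality constraints. Freyberger and Kappenberg~\cite{Freyberger} take a minimax approach to that problem, and show that inverse-covariance projection can increase a quadratic risk. In our problem the constraint is the PSD cone, so the design determines which inequality is active. Our construction uses this freedom.

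\subsection{Proposed Construction}
\label{sec:construction}
For an integer $q\ge1$ and $0<\tau\le1/4$, let $\mathcal D(q,\tau)$ be the distribution of
\[
x=\Big(\xi_1,\ \ \xi_2,\ \ \tfrac12\{\xi_3-\tau(\xi_1+\xi_2)\},\ \ \tfrac12\{\xi_3+\tau(\xi_1+\xi_2)\}\Big)\in\mathbb R^{4q},
\]
where $\xi_1,\xi_2,\xi_3$ are independent and uniform on $\{-1,1\}^q$. The last $2q$ coordinates have absolute values in $[1/4,3/4]$. If the rows of $X$ are drawn from $\mathcal D(q,\tau)$, then
\[
SV=0\qquad\text{for}\qquad V=[\,\tau I_q,\ \tau I_q,\ I_q,\ -I_q\,]^\top .
\]
The first $2q$ variables take only a small part in this linear relation, and we will choose $\tau$ according to the weights.

For four variables, we also use the missing pattern $\mathcal M(\mu,\pi)$, where $\pi\le\mu\le1/2$. Variables 1 and 2 are each observed with probability $\mu$, and together with probability $\pi$. Variables 3 and 4 are each observed with probability $1/2$, independently of each other and of the first two.

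\subsection{Illustration Using a Simple Example}
The following informal calculation explains the mechanism. Take the design $\mathcal D(1,\tau)$ and the pattern $\mathcal M(1/2,\pi)$. Suppose that $W_{12}=w$ is small and the other weights are of order one, and choose $\tau^2\asymp w$.

Near $S$, the PSD cone resembles the half-space $v^\top\Sigma v\ge0$, where $v=(\tau,\tau,1,-1)^\top$. About half of the time, $\Sh$ violates this inequality by an amount $\delta$ of order $n^{-1/2}+w(n\pi)^{-1/2}$. The weighted projection onto the half-space changes element $(j,k)$ by
\begin{align}
\frac{\delta\,v_jv_k}{W_{jk}^2D},\qquad\text{where}\qquad D=\sum_{j,k}\frac{v_j^2v_k^2}{W_{jk}^2}.\label{eq:D}
\end{align}
Here $D\asymp1$. Element $(1,2)$ thus moves by about $\delta/w$, which exceeds its own noise level $(n\pi)^{-1/2}$ if $w\ll\sqrt\pi$. Element $(3,4)$ moves by about $\delta$, which exceeds its noise level $n^{-1/2}$ if $w\gg\sqrt\pi$. Only $w\asymp\sqrt\pi$ avoids both effects.

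\section{Theoretical Properties}

We first determine the worst-case rate for each exponent. We then compare weightings under two finer criteria, and finally turn to regression under a fixed distribution.

\subsection{Preliminaries}
Up to and including Theorem~\ref{thm:dim}, we work under the following assumption.

\begin{Assumption}\label{ass}
The design is deterministic with $\|X\|_{\max}\le1$. The rates $\pi_{jk}$ are positive and known, and the input in~\eqref{eq:proj} is $A=\Sh$.
\end{Assumption}

We do not require the columns of $X$ to be exactly centered. Let $\mathcal C(n,p,\pi)$ be the class of designs and missing patterns that satisfy Assumption~\ref{ass} and $\pi_{\min}\ge\pi$. Missingness may be dependent within a row. For an estimator $\bar\Sigma$ based on $(Z,M,\Pi)$, we use the loss of~\cite{Takada}, truncated at one:
\[
\mathcal R(\bar\Sigma)=\sup_{\mathcal C(n,p,\pi)}\E\min\Big\{1,\ \frac1{p^2}\fro{\bar\Sigma-S}^2\Big\}.
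\]
Our upper bounds follow the argument of~\cite{Takada}, with a variance calculation in place of its sub-Gaussian bound.

\begin{Proposition}\label{prop:upper}
Under Assumption~\ref{ass}, we have $\E(\Sh_{jk}-S_{jk})^2\le1/(n\pi_{jk})$. For any deterministic positive weights,
\[
\E\fro{W\odot(\St-S)}^2\le\sum_{j,k}\frac{W_{jk}^2}{n\pi_{jk}}.
\]
\end{Proposition}
\begin{proof}
The difference $\Sh_{jk}-S_{jk}$ is the average of the independent centered variables $X_{ij}X_{ik}(M_{ij}M_{ik}/\pi_{jk}-1)$. Each has variance at most $1/\pi_{jk}$. The projection~\eqref{eq:proj} is nonexpansive in the weighted norm and fixes $S$.
\end{proof}

\subsection{Worst-Case Rates}
Our first lower bound needs only independent missingness with column-specific rates, which is the kind of pattern used in the main simulations of~\cite{Takada}.

\begin{Theorem}\label{thm:indep}
Let $W_{jk}=\pi_{jk}^\alpha$ with $\alpha>1/2$. There is a constant $c_\alpha>0$ with the following property. Suppose that $0<\pi\le c_\alpha$, and that $p$ is a multiple of four with $p\le c_\alpha n\pi$. Then there is a member of $\mathcal C(n,p,\pi)$, in which all $M_{ij}$ are independent, such that
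\[
\Pr\left(\frac1{p^2}\fro{\St-S}^2\ge c_\alpha\min\Big\{\frac1p,\ \frac1{n\pi^{2\alpha}}\Big\}\right)\ge c_\alpha .
\]
The same holds for any PSD estimate whose weighted Frobenius distance from $\Sh$ is at most four times the minimum.
\end{Theorem}
\begin{sproof}
We use $\mathcal D(p/4,\tau)$ and observe the first half of the variables with probability $\sqrt\pi$. Noise in the well-observed block violates the PSD constraint on the range of $V$. We exhibit a repair whose weighted cost is much smaller than this violation. Every repair of comparable cost must then act mainly on the rarely observed block, where it is magnified by $\tau^{-2}$.
\end{sproof}

For $p\le n\pi^{2\alpha}$, this matches the upper bound $1/(n\pi^{2\alpha})$ from Proposition~\ref{prop:upper}. For $p=4$, the last sentence of the theorem covers the weighted max norm formulation of~\cite{Takada}, because then $\|\cdot\|_{\max}\le\fro{\cdot}\le4\|\cdot\|_{\max}$. If groups of variables may be missing together, we obtain the exact rate in every dimension $p\ge4$.

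\begin{Theorem}\label{thm:rate}
Let $n\ge1$, $p\ge4$, $0<\pi\le1/4$, and $W_{jk}=\pi_{jk}^\alpha$ with $\alpha\ge0$. Then
\[
\mathcal R(\St)\asymp\min\Big\{1,\ \frac1{n\pi^{\max\{1,2\alpha\}}}\Big\}
\qquad\text{and}\qquad
\inf_{\bar\Sigma}\mathcal R(\bar\Sigma)\asymp\min\Big\{1,\ \frac1{n\pi}\Big\}.
\]
The constants depend only on $\alpha$ in the first relation, and are universal in the second.
\end{Theorem}
\begin{sproof}
We replicate the columns of the four-variable example in Theorem~\ref{thm:indep}. The minimax lower bound is a routine Bayes risk calculation.
\end{sproof}

Theorem~\ref{thm:rate} shows how far the dependence on $n$ and $\pi_{\min}$ in the bound of~\cite{Takada} can be improved. For $\alpha\ge1$, it cannot be improved. For $\alpha\le1/2$, one factor of $\pi_{\min}$ can be removed, and no estimator does better. In particular, uniform consistency with $\alpha=1$ requires the rarest pair to be observed much more than $\sqrt n$ times. With $\alpha\le1/2$, it is enough that this number tends to infinity.

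\subsection{Comparison of Weightings}
The original purpose of weighting was to protect reliable elements from unreliable ones. The Frobenius risk does not measure this. We therefore compare each element with its own sample size $n\pi_{jk}$. For weights $W_{jk}=f(\pi_{jk})$, define
\[
\mathcal I_f(p,\pi)=\sup_{n\ge1}\ \sup_{\mathcal C(n,p,\pi)}\ \max_{j,k}\ n\pi_{jk}\,\E(\St_{jk}-S_{jk})^2 .
\]
The corresponding quantity for the input $\Sh$ is at most one.

\begin{Theorem}\label{thm:sqrt}
Let $f:(0,1]\to(0,1]$ be nondecreasing. There is a constant $c_f>0$ such that, for $p\ge4$ and $0<\pi\le1/4$,
\[
\mathcal I_f(p,\pi)\ge c_f\max\Big\{\frac{f(\pi)^2}{\pi},\ \frac{\pi}{f(\pi)^2}\Big\}-1 .
\]
For fixed $p\ge4$, the quantity $\mathcal I_f(p,\pi)$ stays bounded as $\pi\to0$ if and only if $f(t)\asymp\sqrt t$. For $f(t)=t^\alpha$ with $\alpha\ne1/2$, it grows at the exact order $\pi^{-|2\alpha-1|}$.
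\end{Theorem}
\begin{sproof}
As $n\to\infty$, the optimality conditions turn~\eqref{eq:D} into a rigorous lower bound. We apply it to elements $(1,2)$ and $(3,4)$.
\end{sproof}

This protection has a price in high dimensions. For a given pattern, the non-weighted projection has squared Frobenius risk at most $\sum_{j,k}1/(n\pi_{jk})$. No positive exponent $\alpha\le1/2$ retains this guarantee up to a constant.

\begin{Theorem}\label{thm:dim}
Let $W_{jk}=\pi_{jk}^\alpha$ with $0\le\alpha\le1/2$, and let $p\ge4$. With a universal constant $c>0$,
\[
cp^{4\alpha}-1\ \le\ \sup\frac{\E\fro{\St-S}^2}{\sum_{j,k}1/(n\pi_{jk})}\ \le\ p^{4\alpha}.
\]
The supremum is over all $n$, designs and missing patterns that satisfy Assumption~\ref{ass}.
\end{Theorem}

\subsection{Inconsistency Under a Fixed Distribution}
The designs above depend on $\pi$ through $\tau$. We now fix the distribution of the data and let only the missing pattern change with $n$.

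\begin{Assumption}\label{ass:fixed}
The rows of $(X,y)$ are i.i.d.\ centered Gaussian. The variables $x_1,x_2$ have unit variances and correlation $r\in(-1,1)$. We have $x_3=x_4$, and this variable is standard normal and independent of $(x_1,x_2)$. The response is $x_1$ plus independent standard normal noise. The missing pattern is $\mathcal M(n^{-a}/2,\,n^{-b})$, where
\begin{align}
0\le a<b<1,\qquad 4\alpha a<1,\qquad a+2\alpha b>3/2.\label{eq:ab}
\end{align}
\end{Assumption}

Such $a$ and $b$ exist for every $\alpha>1/2$, because
\[
\frac1{4\alpha}+2\alpha-\frac32=\frac{(4\alpha-1)(2\alpha-1)}{4\alpha}>0 .
\]
For $\alpha=1$, we can take $a=0$ and any $b\in(3/4,1)$. Every variable is then observed half of the time, and only one pair is rarely observed together. This is an analogue of the first pattern used to motivate weighting in Section~2.4 of~\cite{Takada}.

Let $\Sigma^*$ be the population covariance matrix. The true coefficient is $e_1$, and the excess prediction error is $\mathcal E(\beta)=(\beta-e_1)^\top\Sigma^*(\beta-e_1)$.

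\begin{Theorem}\label{thm:cauchy}
Let $\alpha>1/2$ and suppose Assumption~\ref{ass:fixed}. The following hold as $n\to\infty$, for both the known-rate and the empirical version.
\begin{enumerate}[(i)]
\item $\St_{12}$ converges in distribution to $BT+(1-B)r$. Here $B$ is Bernoulli with mean $1/2$, and $T$ is an independent standard Cauchy variable conditioned on $[-1,1]$.
\item Let $\mathcal E_n$ be the infimum of $\mathcal E(\hat\beta)$ over all $\lambda\ge0$ and all minimizers in~\eqref{eq:lasso}. Then
\[
\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \Pr(\mathcal E_n>c)\ge\tfrac12 .
\]
\item On the same data, use CoCoLasso or any exponent in $[0,1/2]$. If $\lambda\to0$ and $\lambda n^{(1-b)/2}\to\infty$, then $\|\hat\beta-e_1\|_1=O_P(\lambda)$.
\end{enumerate}
\end{Theorem}
\begin{sproof}
With limiting probability $1/2$, the input assigns a negative variance to $x_3-x_4$. The projection then makes this variance as small as the PSD constraint permits. The smallest permitted value depends on $\St_{12}$ and on the spurious covariances of $x_3-x_4$ with $x_1$ and $x_2$. Under~\eqref{eq:ab}, reducing it outweighs the direct observations of the pair $(1,2)$. The best value of $\St_{12}$ for this purpose is the ratio of the two spurious covariances.
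\end{sproof}

Thus two irrelevant variables can make HMLasso replace a consistent estimate of $r$ by pure noise.

\section{Conclusion}
For bounded designs and known observed rates, we determined the worst-case rate of the HMLasso covariance estimate for every exponent. The exponent $1/2$ is the largest that is minimax, and the only one that preserves the accuracy of every element in fixed dimension. Any larger exponent can make the regression inconsistent on data where CoCoLasso is consistent.

Our examples use collinear variables. Some near-collinearity is needed in fixed dimension, since otherwise the input is PSD with high probability once $n\pi_{\min}$ is large. We have not determined the exact rate under independent missingness when $p$ is much larger than $n\pi^{2\alpha}$. For the empirical version, we proved only Theorem~\ref{thm:cauchy}.

\appendix
\section*{Appendix}
\section{Proofs}

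In the lower bounds of Theorems~\ref{thm:indep}--\ref{thm:dim}, we draw $X$ at random and independently of $M$. A lower bound on a probability or expectation then holds conditionally on some realization of $X$. That realization is the required deterministic design.

\subsection{Proof of Theorem~\ref{thm:indep}}

We use the following result~\cite[Theorem~6.5]{Wainwright}. Let $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ be i.i.d.\ and centered, with $\E\exp(t^\top\zeta_1)\le\exp(\nu\|t\|_2^2/2)$ for all $t$. Put $\Psi=\frac1n\sum_i\zeta_i\zeta_i^\top$. Then, with universal constants and for all $\delta\ge0$,
\[
\Pr\Big(\nu^{-1}\op{\Psi-\E\Psi}\ge C\big(\sqrt{d/n}+d/n\big)+\delta\Big)\le Ce^{-cn\min\{\delta,\delta^2\}}.
\]
Suppose that $\zeta_1$ consists of independent centered blocks, each with at most two coordinates in $[-1,1]$. Then Hoeffding's lemma gives $\nu=2$, and integrating the tail yields
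\begin{align}
\E\op{\Psi-\E\Psi}^4\le C(d/n)^2\qquad\text{for } d\le n.\label{eq:cov}
\end{align}

Let $p=4q$, $\mu=\sqrt\pi\le1/2$, and $w=\mu^\alpha$. Draw the rows of $X$ independently from $\mathcal D(q,\tau)$, where $\tau$ is chosen in Step~4. Let $L$ be the first $2q$ indices and $H$ the last $2q$. Observe the elements independently, with probability $\mu$ in the columns $L$ and $1/2$ in the columns $H$. Then $\pi_{\min}=\pi$. Write
\[
\Sh-S=N_0+N_1,\qquad G=V^\top N_0V,
\]
where $N_0$ is supported on $H\times H$ and $N_1$ vanishes there.

\medskip\noindent\emph{Step 1: A favorable event.}
We claim that there are universal constants $c_0,c_1,C_1>0$ such that, if $q/n$ is sufficiently small, the following hold together with probability at least $c_0$.
\begin{enumerate}[(a)]
\item The sample second moment matrix of $(\xi_1,\xi_2,\xi_3)$ is at least $I_{3q}/2$.
\item $\op{N_0}\le h:=C_1\sqrt{q/n}$.
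\item $\fro{W\odot N_1}\le C_1qw/\sqrt{n\mu}$.
\item $\fro{G_-}\ge c_1q/\sqrt n$.
\end{enumerate}

Let $\Psi$ be the $H\times H$ block of $Z^\top Z/n$. Then $\Sh_{HH}=4\Psi-2\,{\rm diag}(\Psi)$ and $\E\Sh_{HH}=\E S_{HH}$. Hence
\[
\op{N_0}\le6\op{\Psi-\E\Psi}+\op{S_{HH}-\E S_{HH}}.
\]
By~\eqref{eq:cov}, we have $\E\op{N_0}^4\le Cq^2/n^2$. Since $\op{G}\le2\op{N_0}$, the same bound holds for $G$.

Given $X$, each element of $G$ is an average of $n$ independent centered terms. Each term is a multilinear polynomial of degree two in the indicators $M_{ij}$, $j\in H$. It contains a monomial $M_{ij}M_{ik}$, $j\ne k$, whose coefficient has absolute value at least $4|X_{ij}X_{ik}|\ge1/4$. Expanding in the independent signs $2M_{ij}-1$ shows that the term has variance at least $1/256$. Therefore
\[
\E\,\tr G=0,\qquad \E\fro{G}^2\ge q^2/(256n).
\]
Let $\ell_1,\dots,\ell_q$ be the eigenvalues of $G$. H\"older's inequality gives
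\[
\E\sum_j\ell_j^2\le\Big(\E\sum_j|\ell_j|\Big)^{2/3}\Big(\E\sum_j\ell_j^4\Big)^{1/3},
\]
and $\E\sum_j\ell_j^4\le Cq^3/n^2$. It follows that
\[
\E\,\tr G_-=\tfrac12\E\sum_j|\ell_j|\ge cq^{3/2}/\sqrt n .
\]
We also have $\E(\tr G_-)^2\le q^2\E\op{G}^2\le Cq^3/n$, and $\fro{G_-}\ge\tr G_-/\sqrt q$. By the Paley--Zygmund inequality, (d) has probability at least $2c_0$, for suitable universal $c_0$ and $c_1$.

Outside $H\times H$ we have $\pi_{jk}\le\mu$. Since $2\alpha>1$, Proposition~\ref{prop:upper} gives
\[
\E\fro{W\odot N_1}^2\le16q^2\mu^{2\alpha-1}/n .
\]
By Markov's inequality, each of (b) and (c) fails with probability at most $c_0/3$ if $C_1$ is large. By~\eqref{eq:cov}, the same is true of (a) if $q/n$ is small. This proves the claim, and we now work on this event.

\medskip\noindent\emph{Step 2: A cheap repair.}
Suppose that $\tau^2\ge4h$, and put $\Delta=2h/\tau^2\le1/2$. Let $F$ be supported on $L\times L$, with
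\[
F_{LL}=\Delta\begin{bmatrix}0&I_q\\ I_q&0\end{bmatrix}.
\]
We show that $S+N_0+F\succeq0$. Every $t\in\mathbb R^{4q}$ can be written as $t=Vs+(r_1,r_2,r_3,r_3)$ with $s,r_1,r_2,r_3\in\mathbb R^q$. For a row $x$ of $X$, we have $x^\top t=\sum_{l}\xi_l^\top r_l$. By (a) and (b),
\begin{align*}
t^\top St&\ge\tfrac12\big(\|r_1\|_2^2+\|r_2\|_2^2+\|r_3\|_2^2\big),\\
t^\top N_0t&\ge-2h\big(\|s\|_2^2+\|r_3\|_2^2\big).
\end{align*}
Moreover,
\begin{align*}
t^\top Ft&=2\Delta(\tau s+r_1)^\top(\tau s+r_2)\\
&=\Delta\big(\tau^2\|s\|_2^2+\|\tau s+r_1+r_2\|_2^2-\|r_1\|_2^2-\|r_2\|_2^2\big).
\end{align*}
The sum is nonnegative, because $\Delta\tau^2=2h$ and $2h\le\Delta\le1/2$. The nonzero elements of $F$ have weight $w^2$, so $\fro{W\odot F}=w^2\Delta\sqrt{2q}$.

\medskip\noindent\emph{Step 3: Every cheap repair is far from $S$.}
Let $\Sigma'\succeq0$ have weighted distance from $\Sh$ at most four times the minimum. By Step~2, this distance is at most $4\fro{W\odot(F-N_1)}$. Put
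\[
Q=\Sigma'-S-N_0=(\Sigma'-\Sh)+N_1 .
\]
Then (c) gives
\begin{align}
\fro{W\odot Q}\le4\fro{W\odot F}+5\fro{W\odot N_1}
\le\frac{C_1q}{\sqrt n}\Big(\frac{12w^2}{\tau^2}+\frac{5w}{\sqrt\mu}\Big).\label{eq:Q}
\end{align}
Since $G+V^\top QV=V^\top\Sigma'V\succeq0$, we have
\[
\fro{G_-}\le\fro{V^\top QV}\le2\tau^2\fro{Q_{LL}}+4\tau\fro{Q_{LH}}+2\fro{Q_{HH}}.
\]
Here $Q_{LL}=(\Sigma'-S)_{LL}$. The weights equal $2^{-\alpha}w$ on $L\times H$, and are at least $4^{-\alpha}$ on $H\times H$. If $\tau\ge w$, the last two terms thus sum to at most $6\cdot4^\alpha(\tau/w)\fro{W\odot Q}$. Using (d) and~\eqref{eq:Q}, we obtain
\begin{align}
2\tau^2\fro{\Sigma'-S}\ge\frac q{\sqrt n}\left[c_1-6\cdot4^\alpha C_1\Big(\frac{12w}\tau+\frac{5\tau}{\sqrt\mu}\Big)\right].\label{eq:main}
\end{align}

\medskip\noindent\emph{Step 4: Choice of $\tau$.}
Let $\tau=K\max\{w,(q/n)^{1/4}\}$. Choose $K\ge1$, depending only on $\alpha$, so that $K^2\ge4C_1$ and $72\cdot4^\alpha C_1/K\le c_1/4$. Then $\tau\ge w$ and $\tau^2\ge4h$. Furthermore,
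\[
\frac\tau{\sqrt\mu}=K\max\Big\{\pi^{(2\alpha-1)/4},\ \Big(\frac q{n\pi}\Big)^{1/4}\Big\}.
\]
If $c_\alpha$ is sufficiently small, then Step~1 applies, $\tau\le1/4$, and the bracket in~\eqref{eq:main} is at least $c_1/2$. Consequently,
\[
\frac1{p^2}\fro{\Sigma'-S}^2\ge\frac{c_1^2}{256\,n\tau^4}=\frac{c_1^2}{256K^4}\min\Big\{\frac1{n\pi^{2\alpha}},\ \frac1q\Big\}.
\]
Decreasing $c_\alpha$ once more completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{Lemma}\label{lem:rep}
Let $W_{jk}=f(\pi_{jk})>0$. Repeat column $j$ of both $X$ and $M$ exactly $d_j\ge1$ times, and append any number of fully observed zero columns. The new projection vanishes on the appended rows and columns, and is constant on each $d_j\times d_k$ block. Its block values solve the original problem with weights $\sqrt{d_jd_k}\,W_{jk}$.
\end{Lemma}
\begin{proof}
Setting the appended rows and columns to zero and averaging within blocks is a map of the form $\Sigma\mapsto P\Sigma P$ with $P$ symmetric. It therefore preserves the PSD cone. The input and weights are constant on blocks, so this map does not increase the objective, by Jensen's inequality. The unique minimizer is thus fixed by the map. On such matrices, the problem is the stated one.
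\end{proof}

\noindent\emph{Upper bounds.}
Proposition~\ref{prop:upper} gives
\begin{align}
\E\fro{\St-S}^2\le\frac1{n\pi_{\min}^{2\alpha}}\sum_{j,k}\pi_{jk}^{2\alpha-1}.\label{eq:up}
\end{align}
Each summand is at most $\pi_{\min}^{2\alpha-1}$ if $\alpha\le1/2$, and at most one otherwise. This proves both upper bounds.

\medskip\noindent\emph{Minimax lower bound.}
First take two variables, observed independently with probability $\sqrt\pi$. Let $\theta$ be uniform on $[0,1]$. Given $\theta$, let the rows be i.i.d.\ copies of $(\xi,\xi\eta)$. Here $\xi$ is a uniform sign, and $\eta$ is an independent sign with $\Pr(\eta=1)=\theta$. An incomplete row carries no information on $\theta$ or on its own $\eta$.

Let $m$ be the number of complete rows. Then $\E[S_{12}\mid\theta,Z,M]$ equals $(1-m/n)(2\theta-1)$ plus a function of $(Z,M)$. Given $m$, the expected posterior variance of $\theta$ is $1/\{6(m+2)\}$. Since $\Pr(m\le2n\pi)\ge1/2$ and $\pi\le1/4$, every estimator of $S_{12}$ has Bayes risk at least
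\[
\E\,\frac{4(1-m/n)^2}{6(m+2)}\ge\frac1{24(n\pi+1)}.
\]
Now repeat each variable $\lfloor p/2\rfloor$ times, and add a zero column if $p$ is odd. The bound then applies to a constant fraction of the elements. Finally, clipping an estimator element-wise to $[-1,1]$ makes its untruncated loss at most four times the original truncated loss. This proves the minimax lower bound.

\medskip\noindent\emph{Lower bound for $\St$.}
The minimax bound suffices if $\alpha\le1/2$. For $\alpha>1/2$, it also suffices if $\pi>c_\alpha$ or $n\pi<4/c_\alpha$, since the two rates are then comparable. Otherwise, apply Theorem~\ref{thm:indep} with four variables, and then Lemma~\ref{lem:rep} with all $d_j=\lfloor p/4\rfloor$. A common factor in the weights does not change the projection. The normalized loss is therefore multiplied by $(4\lfloor p/4\rfloor/p)^2\ge1/4$.\qed

\subsection{Proofs of Theorems~\ref{thm:sqrt} and~\ref{thm:dim}}

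The next lemma is a one-sided form of the usual tangent cone approximation at a boundary point~\cite{Chernoff}.

\begin{Lemma}\label{lem:local}
Fix $\tau,\pi\in(0,1/4]$ and a symmetric $4\times4$ matrix $W$ with positive elements. Use i.i.d.\ rows from $\mathcal D(1,\tau)$ and the pattern $\mathcal M(1/2,\pi)$. Let $v=(\tau,\tau,1,-1)^\top$, and define $D$ by~\eqref{eq:D}. Then, with a universal constant $c>0$,
\[
\liminf_{n\to\infty}n\,\E(\St_{jk}-\Sh_{jk})^2\ge c\Big(1+\frac{\tau^4}\pi\Big)\frac{v_j^2v_k^2}{W_{jk}^4D^2}.
\]
\end{Lemma}
\begin{proof}
Almost surely, $\Sh$ converges to $\E[xx^\top]$, and hence so does $\St$. The kernel of this limit is spanned by $v$. The optimality conditions of~\eqref{eq:proj} state that $\Lambda=W\odot W\odot(\St-\Sh)$ satisfies $\Lambda\succeq0$ and $\Lambda\St=0$. For large $n$, it follows that $\Lambda=\theta\tilde v\tilde v^\top$ with $\theta\ge0$ and $\tilde v\to v$. The inequality $v^\top\St v\ge0$ gives $\theta(D+o(1))\ge(v^\top\Sh v)_-$. Thus
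\[
|\St_{jk}-\Sh_{jk}|\ge(1-o(1))\frac{|v_jv_k|}{W_{jk}^2D}\,(v^\top\Sh v)_- .
\]
The variable $v^\top\Sh v$ is an average of i.i.d.\ copies of the centered variable
\[
Y=\sum_{j,k}v_jv_kx_jx_km_jm_k/\pi_{jk},
\]
where $m$ denotes a row of $M$. By the central limit theorem and Fatou's lemma, it remains to show that $\E Y^2\ge c(1+\tau^4/\pi)$.

Given $(x,m_1,m_2)$, the coefficient of $m_3m_4$ in $Y$ is $-8x_3x_4$. Its absolute value is at least $1/2$, so $\E Y^2\ge1/64$. This suffices if $\tau^2\le25\pi$, because $\tau^4/\pi$ is then bounded. Otherwise, consider the event $m_1=m_2=1$, which has probability $\pi$. The terms other than $(1,2)$ and $(2,1)$ sum to at most $4\|v\|_1^2\le25$ in absolute value. Hence $|Y|\ge\tau^2/\pi$ on this event, and $\E Y^2\ge\tau^4/\pi$.
\end{proof}

We combine this lemma with the following consequence of Proposition~\ref{prop:upper}:
\begin{align}
\E(\St_{jk}-S_{jk})^2\ge\tfrac12\E(\St_{jk}-\Sh_{jk})^2-\frac1{n\pi_{jk}}.\label{eq:tri}
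\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
By Lemma~\ref{lem:rep}, it is enough to prove the lower bound for $p=4$. Apply Lemma~\ref{lem:local} with $\tau^2=f(\pi)/16$. Then $D\le14f(1/4)^{-2}+1$. With constants depending only on $f(1/4)$, we obtain
\begin{align*}
\liminf_{n\to\infty} n\pi_{12}\,\E(\St_{12}-\Sh_{12})^2&\ge c\,\pi/f(\pi)^2,\\
\liminf_{n\to\infty} n\pi_{34}\,\E(\St_{34}-\Sh_{34})^2&\ge c\,f(\pi)^2/\pi.
\end{align*}
The lower bound follows from~\eqref{eq:tri}. In the other direction, Proposition~\ref{prop:upper} gives
\[
\mathcal I_f(p,\pi)\le p^2\sup_{s,t\in[\pi,1]}\frac{f(s)^2/s}{f(t)^2/t}.
\]
These two bounds imply the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Put $U=\sum_{j,k}1/\pi_{jk}$. Then $\pi_{\min}^{-2\alpha}\le U^{2\alpha}$, and H\"older's inequality gives $\sum_{j,k}\pi_{jk}^{2\alpha-1}\le p^{4\alpha}U^{1-2\alpha}$. The upper bound follows from~\eqref{eq:up}.

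For the lower bound, let $d=\lfloor p/2\rfloor-1$, $\pi=1/(4d^2)$, and $\tau^2=\pi^\alpha/(16d)$. Replicate the example of Lemma~\ref{lem:local} with multiplicities $(1,1,d,d)$, and add a zero column if $p$ is odd. The new pattern has $U\le Cp^2$. For the weights given by Lemma~\ref{lem:rep},
\[
D\le4^{2\alpha}\Big(\frac4{d^2}+\frac{8\tau^2}d+2\tau^4\Big)+\frac{2\tau^4}{\pi^{2\alpha}}\le\frac C{d^2}.
\]
Lemma~\ref{lem:local} therefore gives
\[
\liminf_{n\to\infty}n\,\E(\St_{12}-\Sh_{12})^2\ge c\,\tau^4d^4/\pi^{4\alpha}\ge c\,p^{2+4\alpha}.
\]
Apply~\eqref{eq:tri} and divide by $U/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cauchy}}

Put $\mu=n^{-a}/2$, $\pi=n^{-b}$, $\epsilon=n^{-1/2}$, and $\sigma=(n\mu)^{-1/2}$. Conditions~\eqref{eq:ab} and $\alpha>1/2$ imply
\begin{align}
\epsilon=o(\mu^{2\alpha}),\qquad\sigma^2=o(\epsilon),\qquad\pi^{2\alpha}=o(\epsilon\sigma^2).\label{eq:scales}
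\end{align}
Let $u=e_3-e_4$ and $\bar e=(e_3+e_4)/2$, so that $\Sigma^*u=0$.

\medskip\noindent\emph{Step 1: The limit of the input.}
Since $n\pi_{jk}\to\infty$, we have $R_{jk}/\pi_{jk}\to1$ in probability. In particular, the empirical version is well defined with probability tending to one. Moreover, $W_{jk}/\pi_{jk}^\alpha\to1$ and $\rhopair\to(1,r,0,0)^\top$ in probability.

For $A=\Sh$, the variables $\sqrt{n\pi_{jk}}(A_{jk}-\Sigma^*_{jk})$ are normalized i.i.d.\ sums that satisfy Lyapunov's condition. Their covariances are bounded linear combinations of finitely many powers of $n$, and so they converge. These variables therefore have a joint Gaussian limit. The same holds for $A=\Spair$, because
\[
\Spair_{jk}-\Sigma^*_{jk}=\frac{\pi_{jk}}{R_{jk}}\cdot\frac1{n\pi_{jk}}\sum_iM_{ij}M_{ik}(X_{ij}X_{ik}-\Sigma^*_{jk}).
\]
Parts (i) and (ii) concern only the distribution of $(A,W,\rhopair)$. By Skorokhod's representation theorem, we may assume that all the above limits hold almost surely. Then
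\[
\Big(\frac{u^\top Au}\epsilon,\ \frac{e_1^\top Au}\sigma,\ \frac{e_2^\top Au}\sigma,\ \frac{\bar e^\top Au}\sigma\Big)\to(\gamma_0,\gamma_1,\gamma_2,\gamma_3).
\]

The summands that determine $\gamma_0$ are $(2m_3+2m_4-8m_3m_4)x_3^2$, with $x_3^2-1$ in place of $x_3^2$ in the empirical version. Those that determine $\gamma_j$, $j=1,2$, are $2\mu^{-1/2}m_j(m_3-m_4)x_jx_3$. The latter have variance $2$ and mutual covariance $2r\pi/\mu\to0$, and are uncorrelated with the former. Thus $\gamma_0,\gamma_1,\gamma_2$ are independent nondegenerate centered normal variables, and $\gamma_1,\gamma_2$ have equal variances.

Let $T$ be whichever of $\gamma_1/\gamma_2$ and $\gamma_2/\gamma_1$ lies in $(-1,1)$. It has the conditioned Cauchy law and is independent of $\gamma_0$. We now fix an outcome for which the limits hold, $\gamma_0\gamma_1\gamma_2\ne0$, $|\gamma_1|\ne|\gamma_2|$, and $T\ne r$.

\medskip\noindent\emph{Step 2: Proof of (i).}
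For a symmetric matrix $\Sigma$, let $[\Sigma]$ be the matrix of its bilinear form in the basis $(e_1,e_2,\bar e,u/\sigma)$. Define
\[
\Gamma(t,s)=\begin{bmatrix}1&t&0&\gamma_1\\ t&1&0&\gamma_2\\ 0&0&1&\gamma_3\\ \gamma_1&\gamma_2&\gamma_3&s\end{bmatrix}.
\]
All elements of $[A]$ except the last diagonal one converge to those of $\Gamma(r,0)$. If $\gamma_0>0$, the last diagonal element tends to $+\infty$ by~\eqref{eq:scales}. Then $A\succ0$ for large $n$, so $\St=A$ and $\St_{12}\to r$.

Suppose that $\gamma_0<0$. Set
\[
\theta=\frac{-u^\top Au}{\sum_{j,k\in\{3,4\}}W_{jk}^{-2}}\asymp\epsilon,
\qquad A'=A+\theta\,(uu^\top)\oslash(W\odot W).
\]
Then $u^\top A'u=0$, and $\bar e^\top(A'-A)u=\theta(W_{33}^{-2}-W_{44}^{-2})/2=o(\sigma)$. Hence $[A']\to\Gamma(r,0)$. Expanding the square around $A'$ shows that $\St$ minimizes
\[
J(\Sigma)=2\theta\,u^\top\Sigma u+\fro{W\odot(\Sigma-A')}^2
\]
over the PSD cone, on which both terms are nonnegative.

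By symmetry, we may assume in this step that $|\gamma_1|<|\gamma_2|$, so $T=\gamma_1/\gamma_2$. Put $s^*=\gamma_2^2+\gamma_3^2$. The Schur complement of the leading $3\times3$ block in $\Gamma(T,s)$ is $s-s^*$. Thus $\Gamma(T,s)\succ0$ for $s>s^*$.

Fix such an $s$. Form $\Sigma^\circ$ from $A'$ by replacing elements $(1,2)$ and $(2,1)$ by $T$, and adding $s\sigma^2uu^\top/4$. Then $[\Sigma^\circ]\to\Gamma(T,s)$, so $\Sigma^\circ\succ0$ for large $n$. By~\eqref{eq:scales},
\[
J(\St)\le J(\Sigma^\circ)=2\theta\sigma^2s+O(\sigma^4+\pi^{2\alpha})=2\theta\sigma^2(s+o(1)).
\]
This has two consequences. First, $\limsup u^\top\St u/\sigma^2\le s^*$, since $s>s^*$ was arbitrary. Second, for $\{j,k\}\ne\{1,2\}$,
\[
|\St_{jk}-A'_{jk}|=O(\sigma\sqrt\epsilon/\mu^\alpha)=o(\sigma).
\]
The remaining element $\St_{12}$ is bounded because $\St\succeq0$. Hence $[\St]$ is bounded, and each of its limit points is a PSD matrix $\Gamma(t,s')$ with $s'\le s^*$.

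For $z=(0,\gamma_2,\gamma_3,-1)^\top$, we have $z^\top\Gamma(t,s')z=s'-s^*\le0$. It follows that $s'=s^*$ and $\Gamma(t,s')z=0$. The first coordinate of this equation is $t\gamma_2=\gamma_1$. Therefore
\begin{align}
[\St]\to\Gamma(T,s^*),\label{eq:limit}
\end{align}
and in particular $\St_{12}\to T$. This proves (i), with $B$ the indicator of $\gamma_0<0$.

\medskip\noindent\emph{Step 3: Proof of (ii).}
By Fatou's lemma, it suffices to show that $\liminf\mathcal E_n>0$ when $\gamma_0<0$. Suppose not. Then, along a subsequence, there are parameters $\lambda$ and minimizers $\hat\beta$ with $\mathcal E(\hat\beta)\to0$. We can write
\[
\hat\beta=e_1+\delta+\kappa u/\sigma,\qquad \delta\in{\rm span}(e_1,e_2,\bar e),\quad\delta\to0,\quad\kappa\in\mathbb R.
\]
By~\eqref{eq:limit}, the vector $g=\St\hat\beta-\rhopair$ satisfies
\begin{align*}
g_1&=\kappa\gamma_1+o(1+|\kappa|),\\
g_2&=T-r+\kappa\gamma_2+o(1+|\kappa|),\\
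g_3-g_4&=o(1+|\kappa|).
\end{align*}
Since $\hat\beta_1>0$ for large $n$, the optimality conditions of~\eqref{eq:lasso} give $|g_2|\le\lambda=|g_1|$. If $\kappa\to0$ along a further subsequence, this forces $T=r$, which we excluded. So $|\kappa|$ is bounded away from zero, and $\hat\beta_3$ and $\hat\beta_4$ have opposite signs for large $n$. The optimality conditions then give
\[
|g_3-g_4|=2\lambda=2|g_1|\ge|\kappa\gamma_1|
\]
for large $n$. This contradicts $g_3-g_4=o(1+|\kappa|)$.

\medskip\noindent\emph{Step 4: Proof of (iii).}
We return to the original probability space and use the standard Lasso argument, as in~\cite{Datta}. Let $\St$ now denote the CoCoLasso matrix, or the projection with an exponent $\alpha'\le1/2$. In the latter case,
\[
\min_{j,k}W_{jk}\cdot\fro{\St-\Sigma^*}\le\fro{W\odot(A-\Sigma^*)}=O_P(\pi^{\alpha'-1/2}n^{-1/2}).
\]
For CoCoLasso, $\|\St-\Sigma^*\|_{\max}\le2\|A-\Sigma^*\|_{\max}$. In both cases, $\|\St-\Sigma^*\|_{\max}$ and $\|\rhopair-\Sigma^*e_1\|_\infty$ are $O_P((n\pi)^{-1/2})=o_P(\lambda)$. With probability tending to one, we thus have
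\[
\|\St e_1-\rhopair\|_\infty\le\lambda/2,\qquad16\|\St-\Sigma^*\|_{\max}\le(1-r^2)/2 .
\]
On this event, suppose that the objective in~\eqref{eq:lasso} at $e_1+\delta$ is at most its value at $e_1$. Then
\[
\delta^\top\St\delta+\lambda\sum_{j\ge2}|\delta_j|\le3\lambda|\delta_1|,
\]
so $\|\delta\|_1\le4|\delta_1|$. Since $\delta^\top\Sigma^*\delta\ge(1-r^2)\delta_1^2$, we obtain $\delta^\top\St\delta\ge(1-r^2)\delta_1^2/2$. Hence $\|\delta\|_1\le24\lambda/(1-r^2)$. This level set is compact, so a minimizer exists, and every minimizer satisfies the bound.\qed

\end{document}
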